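# The Exact Rate of Guidance in Gaussian Mixture Diffusion Models: Noise Level, Sampler and Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Guidance is the usual way to make a diffusion model follow a class label, and its effect is often measured by the classification confidence $\mathcal P$ of the output. For two Gaussian classes with identity covariance, Yang et al. (2026) prove that variance exploding (VE) models with guidance strength $\eta$ satisfy $1-\mathcal P=O(\eta^{-1}(\log\eta)^2)$. In this work, we replace this bound by exact almost sure asymptotics. They hold for any number of classes and for both VE and variance preserving (VP) models, under a condition on the means that is also necessary. For the reverse SDE, $\eta(1-\mathcal P)$ converges to a positive limit. For a sampler with stochasticity $\alpha<1$, the error is superlinear: $1-\mathcal P\sim C(\log\eta/\eta)^{\kappa}$ with an explicit $C$ and $\kappa=S^{(1-\alpha^2)/2}$, where $S-1$ is the initial noise-to-signal ratio. We also give two-sided bounds that are uniform in $S$. In particular, the gap between the known VP and VE rates disappears. Finally, we determine the reverse SDE rate for two classes with arbitrary covariances, a case that Yang et al. leave open.

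## 1 Introduction

Conditional diffusion models are usually sampled with classifier guidance (Dhariwal and Nichol, 2021) or classifier-free guidance (Ho and Salimans, 2022). Both add a drift of strength $\eta$ toward points that are likely to carry the target label. A basic theoretical task is to quantify how fast the posterior probability $\mathcal P$ of this label approaches one as $\eta$ grows.

The known rates concern Gaussian mixture models (GMM) with identity covariance and either two classes or nearly orthogonal means. For VP models with diffusion time $T$, Wu et al. (2024) bound the error $1-\mathcal P$ by $O(\eta^{-1}\log\eta)$ for the probability flow ODE (PFODE), and by $O(\eta^{-e^{-T}}(\log\eta)^{2e^{-T}})$ for the reverse SDE. For VE models, Yang et al. (2026, Theorem 4.2 and Corollaries 4.3, 4.5) obtain $O(\eta^{-1}(\log\eta)^2)$, and they interpret the better SDE bound as an advantage of VE over VP. Since all of these are upper bounds, they do not answer the following question:

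*What is the true rate of the classification confidence, and which parts of the model determine it?*

### 1.1 Our Contribution

We answer this question in continuous time with exact scores. The forward process enters through a single number $S$, which equals $e^{2T}$ for VP, $1+T$ for VE (SMLD) and $1+T^2$ for VE (EDM).

| Setting | Yang et al. (VE) | This work (VP and VE) |
|---|---|---|
| Reverse SDE | $O(\eta^{-1}\log^2\eta)$ | $\sim\Xi/\eta$ |
| PFODE | $O(\eta^{-1}\log^2\eta)$ | $\sim C(\log\eta/\eta)^{\sqrt S}$ |
| Stochasticity $0<\alpha<1$ | not treated | $\sim C(\log\eta/\eta)^{S^{(1-\alpha^2)/2}}$ |
| Means | two, or nearly orthogonal | target outside the convex hull of the others |
| Unequal covariances | open | all two-class cases, reverse SDE |

**Exact Rates for All Samplers.** Theorem 4.1 identifies the exponent, the logarithmic factor and the leading constant. For VP models, it improves the reverse SDE exponent from $e^{-T}$ to the optimal value $1$.

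**Rates at Finite Guidance Strength.** In practice $\eta$ may be much smaller than $S$. For $\alpha<1$, Theorem 4.3 gives matching bounds on $\log(1/(1-\mathcal P))$ in both parameters. When $\eta\le S$, the error is $\exp(-\Theta(\eta^{(1-\alpha^2)/2}))$.

**Different Covariances.** Theorem 5.1 shows that exactly three behaviors occur for two classes. The error is superlinear, or it has order $1/\eta$, or the confidence saturates below one with a chi-square gap of order $1/\eta$.

## 2 Related Work

**Theory on Classification Confidence.** The closest works are Wu et al. (2024) and Yang et al. (2026). We take from them the model, the confidence metric and the coupling of the guided process with an unguided one. For the mixture $\frac12\mathcal N(1,1)+\frac12\mathcal N(-1,1)$, Chidambaram et al. (2024) show that the guided PFODE moves samples to distance at least of order $\sqrt\eta$. This corresponds to the lower bound of Theorem 4.3 for that mixture, with $\alpha=0$ and $S\ge\eta$. For general data, Li and Jiao (2025) prove that guidance decreases the expected reciprocal confidence of the reverse SDE. Our Lemma D.2 at $\alpha=1$ is a logarithmic form of their identity.

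**Other Theory on Guidance.** Recent works study support preservation (Cao et al., 2026), overshoot in flow matching (Peng and Ma, 2026), and closed-form guided densities when the unconditional model is Gaussian (Pfrommer et al., 2026). To our knowledge, the exact confidence rates below have not appeared before.

**Sources of the Techniques.** The equivalence of forward processes under rescaling is well known (Kingma et al., 2021; Karras et al., 2022). The limit of the gradient flow in Lemma A.1 is a version of the max-margin implicit bias of Soudry et al. (2018) and its dual analysis by Ji and Telgarsky (2021). The limit law for two classes is a classical exponential functional of Brownian motion (Matsumoto and Yor, 2005).

## 3 Preliminaries

**Target Distribution.** Let $p_*=\sum_{j=1}^K w_j\mathcal N(\mu_j,\Sigma_j)$ on $\mathbb R^d$, with $K\ge2$, $w_j>0$ and $\Sigma_j\succ0$. The target label is $1$, and the classification confidence is $\mathcal P(x,1)=p_*(1\mid x)$.

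**Forward Process.** Consider $\mathrm dz_t^\to=-f(t)z_t^\to\,\mathrm dt+g(t)\,\mathrm dB_t$, where $f,g$ are continuous and $g>0$ on $(0,T]$. Its transition law is $\mathcal N(m_tz_0^\to,\sigma_t^2I)$, with $m_t=e^{-\int_0^tf}$ and $\sigma_t^2=m_t^2\int_0^tg^2/m^2$. Define
$$U=\sigma_T^2/m_T^2,\qquad S=1+U.$$
VP has $m_t=e^{-t}$ and $\sigma_t^2=1-e^{-2t}$. VE has $m_t=1$, with $\sigma_t^2=t$ (SMLD) or $\sigma_t^2=t^2$ (EDM).

### 3.1 Guidance-Based Samplers

For $\alpha\in[0,1]$, put $c=(1+\alpha^2)/2$ and $\beta=(1-\alpha^2)/2$. With exact scores, both guidance methods give
$$\mathrm dx_t=\Big[f(T-t)x_t+c\,g(T-t)^2\big(\nabla\log p_{T-t}(x_t|1)+\eta\nabla\log p_{T-t}(1|x_t)\big)\Big]\mathrm dt+\alpha g(T-t)\,\mathrm dB_t.\tag{1}$$
The reverse SDE is $\alpha=1$ and the PFODE is $\alpha=0$. We write $z_t$ for the solution with $\eta=0$ and the same noise. Unless stated otherwise, $x_0=z_0$ is a fixed point of $\mathbb R^d$.

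For $\tau\in[0,U]$, let $V_j=V_j(\tau)=\Sigma_j+(U-\tau)I$, and define the log-odds
$$\ell_\tau(x)=\log\frac{w_1\mathcal N(x;\mu_1,V_1)}{\sum_{j\ge2}w_j\mathcal N(x;\mu_j,V_j)}.$$

**Lemma 3.1.** *Let $\tau=U-\sigma_{T-t}^2/m_{T-t}^2$ and $X_\tau=x_t/m_{T-t}$. For a standard Brownian motion $W$,*
$$\mathrm dX_\tau=c\Big[-V_1^{-1}(X_\tau-\mu_1)+\frac{\eta\,\nabla\ell_\tau(X_\tau)}{1+e^{\ell_\tau(X_\tau)}}\Big]\mathrm d\tau+\alpha\,\mathrm dW_\tau.\tag{2}$$
*Moreover, $X_U=x_T$ and $1-\mathcal P(x_T,1)=1/(1+e^{\ell_U(X_U)})$.*

**Proof.** Division by $m=m_{T-t}$ cancels the term $fx_t$ and turns class $j$ into $\mathcal N(\mu_j,V_j)$. Now use $\nabla_x=m^{-1}\nabla_X$, $\mathrm d\tau=(g/m)^2\mathrm dt$ and $\mathrm dW=(g/m)\,\mathrm dB$. ∎

The noise in (2) is additive, and the drift is smooth with at most linear growth. We can therefore solve (2) path by path, for all $\eta$ at once. We denote the solution with $\eta=0$ by $Z_\tau$.

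## 4 Guidance with Identity Covariance: Linear with Full Noise, Superlinear Otherwise

Throughout this section, $\Sigma_j=I$ for all $j$, and $s=S-\tau$.

### 4.1 Margin and Unguided Odds

Let $\delta_j=\mu_1-\mu_j$ for $j\ge2$. Let $v$ be the point of smallest norm in $\mathrm{conv}\{\delta_j\}$, and let $\gamma=|v|$. Thus $\gamma$ is the distance from $\mu_1$ to the convex hull of the other means. We have
$$e^{-\ell_\tau(x)}=\sum_{j\ge2}R_j(\tau,x),\qquad R_j(\tau,x)=\frac{w_j}{w_1}\exp\Big(-\frac{\langle x-\mu_1,\delta_j\rangle+|\delta_j|^2/2}{s}\Big).\tag{3}$$

We assume only that $\gamma>0$. This is necessary: if $\gamma=0$, then $\min_j\langle x-\mu_1,\delta_j\rangle\le0$ for every $x$, and (3) gives $\sup_x\mathcal P(x,1)<1$. The near-orthogonality assumption of the earlier works implies $\gamma>0$, since it provides a point $\mu_0$ with $\langle\mu_1-\mu_0,\delta_j\rangle\ge\frac23|\mu_1-\mu_0|^2>0$ for all $j$.

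Let $b_j(\tau)=R_j(\tau,Z_\tau)$ be the odds along the unguided path. Among probability vectors $p=(p_j)_{j\ge2}$ with $\sum_jp_j\delta_j=v$, let $\pi$ be the unique minimizer of
$$\mathcal I(p)=\sum_jp_j\log\big(p_j/b_j(0)\big).$$
None of these quantities depends on $\eta$.

### 4.2 The Exact Convergence Rate

**Theorem 4.1.** *Assume $\Sigma_j=I$ and $\gamma>0$, and fix the forward process and $T$. The following hold almost surely as $\eta\to\infty$.*

1. *If $0\le\alpha<1$, then with $\kappa=S^\beta>1$,*
$$1-\mathcal P(x_T,1)=(1+o(1))\Big(\frac{\beta S}{c\gamma^2}\cdot\frac{\log\eta}{\eta}\Big)^{\kappa}\sum_{j\ge2}b_j(U)\Big(\frac{\pi_j}{b_j(0)}\Big)^{\kappa}.$$

2. *If $\alpha=1$, then $\eta\,(1-\mathcal P(x_T,1))$ converges to a limit $\Xi\in(0,\infty)$, identified in Appendix A.3. For $K=2$ and every $x_0$,*
$$\frac1\Xi=\gamma^2\int_0^U\frac{b_2(\tau)}{b_2(U)}\frac{\mathrm d\tau}{s^2}\ \overset{d}{=}\ \int_0^{\gamma^2(1-1/S)}e^{\widetilde B_r+r/2}\,\mathrm dr,\tag{4}$$
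*where $\widetilde B$ is a standard real Brownian motion.*

Part 2 with $K=2$ contains the setting of Theorem 4.2 of Yang et al. (2026). It removes both logarithms and shows that no faster rate is possible.

The exponent $\kappa$ has a simple origin. Strong guidance raises the log-odds to about $\log\eta$ almost immediately. The conditional score then contracts the displacement $X-Z$ like $s^{c}$, while the classifier sharpens like $1/s$. Between $s=S$ and $s=1$, the initial gain is therefore multiplied by $S^{1-c}=\kappa$.

**Comparison of VP and VE.** By Lemma 3.1, two forward processes with the same $S$ and the same rescaled initialization have the same output law. At a common $T>1$, we have $e^{2T}>1+T^2>1+T$. Hence VP has the largest exponent when $\alpha<1$. When $\alpha=1$ and $K=2$, it has the stochastically smallest $\Xi$, by (4). So VE has no advantage in the continuous-time rate. The simulations of Yang et al. use a fixed step size, which our results do not cover.

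### 4.3 Bounds at Finite Guidance Strength

The finite-$\eta$ bound of Yang et al. involves a number $\mathcal U$ defined by an implicit inequality. The following version is explicit and holds for every sampler.

**Proposition 4.2.** *Let $K=2$, $\Sigma_j=I$, $\alpha\in[0,1]$ and $\eta\ge0$. Allow $x_0\ne z_0$, and assume $G_0:=\langle x_0-z_0,\delta_2\rangle/(m_TS)\ge0$. Then*
$$\mathcal P(x_T,1)\ge\frac{\mathcal P(z_T,1)}{\mathcal P(z_T,1)+(1-\mathcal P(z_T,1))e^{-\mathcal U}},$$
*where*
$$\mathcal U=\max_{0\le\tau\le U}\,(S-\tau)^\beta\log\Big(e^{G_0}+c\eta\gamma^2\int_0^\tau\frac{b_2(r)}{1+b_2(r)}\frac{\mathrm dr}{(S-r)^2}\Big).$$

The next result holds for any number of classes, with constants that do not depend on the diffusion time.

**Theorem 4.3.** *Assume $\Sigma_j=I$, $\gamma>0$ and $\alpha<1$. Let $x_0$ be independent of the noise, with law $\mathcal N(0,\sigma_T^2I)$, $\mathcal N(0,(m_T^2+\sigma_T^2)I)$ or $p_T(\cdot|1)$. For each $\varepsilon>0$ there is a constant $C$, depending only on $\varepsilon$, $\alpha$ and $p_*$, with the following property. For every forward process with $S\ge2$ and every $\eta\ge C$, with probability at least $1-\varepsilon$,*
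$$\frac{\Psi}{C}\le\log\frac1{1-\mathcal P(x_T,1)}\le C\Psi,\qquad\Psi=\begin{cases}\eta^\beta,&\eta\le S,\\ S^\beta\big(1+\log(\eta/S)\big),&\eta\ge S.\end{cases}$$

## 5 Different Covariances Lead to Three Regimes

Now let $K=2$ with arbitrary covariances. Put $D=\Sigma_1-\Sigma_2$ and $\delta=\mu_1-\mu_2$. The function $\ell_\tau$ is quadratic, with Hessian
$$A_\tau=V_2^{-1}-V_1^{-1}=V_2^{-1}DV_1^{-1}.$$
Matrix inversion reverses the semidefinite order, so $A_\tau\preceq0$ if and only if $D\preceq0$.

Suppose that $D$ has a positive eigenvalue. Let $\lambda>0$ be the largest eigenvalue of $A_0$, and let $u$ be the projection of $\nabla\ell_0(X_0)$ onto its eigenspace. Then $u\ne0$ for Lebesgue almost every $x_0$. Define
$$\Phi_\tau=\big(V_1(\tau)V_1(0)^{-1}\big)^c,\qquad Q(\tau)=\langle\Phi_\tau u,A_\tau\Phi_\tau u\rangle.$$

**Theorem 5.1.** *Let $K=2$ and $\alpha=1$. Fix the forward process and $T$, and let $\eta\to\infty$.*

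1. *If $D$ has a positive eigenvalue and $u\ne0$, then almost surely*
$$1-\mathcal P(x_T,1)=\eta^{-\kappa_*+o(1)},\qquad\kappa_*=Q(U)/Q(0)>1.$$
*If $\Sigma_1$ and $\Sigma_2$ commute, this holds for every $\alpha\in[0,1]$.*

2. *If $D\preceq0$ and $\delta\notin\mathrm{range}\,D$, then $\eta(1-\mathcal P(x_T,1))$ and its reciprocal are bounded in probability.*

3. *If $D\preceq0$ and $\delta\in\mathrm{range}\,D$, then $\mathcal P^*=\max_x\mathcal P(x,1)<1$, and*
$$\eta\big(\mathcal P^*-\mathcal P(x_T,1)\big)\ \xrightarrow{d}\ \tfrac14\mathcal P^*\chi^2_{\mathrm{rank}\,D}.$$

**Two Examples.** Yang et al. simulate $\Sigma_2=I$ with $\Sigma_1=2I$ and with $\Sigma_1=\frac12I$, and suggest that their guarantee should extend to such mixtures. In the first example, part 1 gives $\kappa_*=S\,(2/(S+1))^{\alpha^2}$. The reverse SDE exponent is thus $2S/(S+1)$, and the PFODE exponent is $S$. The second example falls under part 3, so its confidence does not tend to one.

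## 6 Conclusion

For identity covariances, we determined the exact asymptotics of the classification confidence whenever it can approach one. The exponent depends only on the stochasticity of the sampler and on the initial noise-to-signal ratio. For two classes, we also determined how the covariances change the reverse SDE rate.

**Future work and limitation.** Our analysis assumes exact scores and continuous time, and it does not address diversity. Part 1 of Theorem 5.1 gives the exponent but not the lower-order factors. More than two classes with general covariances, and the remaining two-class cases with $\alpha<1$, are not treated.

## References

- R. Cao, Y. Wu, N. Chandramoorthy. On the robustness of distribution support under diffusion guidance. arXiv:2605.07220, 2026.
- M. Chidambaram, K. Gatmiry, S. Chen, H. Lee, J. Lu. What does guidance do? A fine-grained analysis in a simple setting. arXiv:2409.13074, 2024.
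- P. Dhariwal, A. Nichol. Diffusion models beat GANs on image synthesis. NeurIPS, 2021.
- J. Ho, T. Salimans. Classifier-free diffusion guidance. arXiv:2207.12598, 2022.
- A. J. Hoffman. On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards 49, 1952.
- Z. Ji, M. Telgarsky. Characterizing the implicit bias via a primal-dual analysis. ALT, 2021.
- T. Karras, M. Aittala, T. Aila, S. Laine. Elucidating the design space of diffusion-based generative models. NeurIPS, 2022.
- D. Kingma, T. Salimans, B. Poole, J. Ho. Variational diffusion models. NeurIPS, 2021.
- G. Li, Y. Jiao. Provable efficiency of guidance in diffusion models for general data distribution. arXiv:2505.01382, 2025.
- H. Matsumoto, M. Yor. Exponential functionals of Brownian motion, I. Probability Surveys 2, 2005.
- J. Peng, Z. Ma. Classifier-free guidance in flow matching: non-autonomous potentials, overshoot, and posterior-mean control. arXiv:2609.24287, 2026.
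- D. Pfrommer, C. Yuan, F. Permenter, A. Jadbabaie. Understanding mode collapse in diffusion models under classifier-free guidance. arXiv:2611.33719, 2026.
- D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. JMLR 19, 2018.
- Y. Wu, M. Chen, Z. Li, M. Wang, Y. Wei. Theoretical insights for diffusion guidance: a case study for Gaussian mixture models. ICML, 2024.
- R. Yang, Y. Qiu, B. Jiang, C. Chen, S. Li. Elucidating guidance in variance exploding diffusion models: fast convergence and better diversity. 2026. iclr.cc/virtual/2026/10017203.

# Appendix

We write $L=\log\eta$, and a dot denotes $\mathrm d/\mathrm d\tau$. Constants $C$ may change between lines, but they never depend on $\eta$ or $\tau$. In Appendices A and C.1 we fix a path of $W$ that is $\frac13$-Hölder on $[0,U]$, as almost every path is, and constants may depend on this path.

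For a probability vector $p$, write $\bar\delta(p)=\sum_jp_j\delta_j$. Then $\gamma\le|\bar\delta(p)|\le M:=\max_j|\delta_j|$. For identity covariances, (3) gives $\nabla\ell_\tau(X_\tau)=\bar\delta(\tilde p)/s$, where $\tilde p_j\propto R_j(\tau,X_\tau)$.

## A The Exact Convergence Rate: Proof of Theorem 4.1

### A.1 Reduction to a Perturbed Gradient Flow

For $h\in\mathbb R^d$, define
$$\phi(h)=-\log\sum_jb_j(0)e^{-\langle h,\delta_j\rangle},\qquad p_j(h)=b_j(0)e^{\phi(h)-\langle h,\delta_j\rangle}.$$
The function $\phi$ is concave, $\nabla\phi(h)=\bar\delta(p(h))$, and each $\log p_j$ is $2M$-Lipschitz. Let $H$ solve $H'=\nabla\phi(H)$ with $H(0)=0$.

**Lemma A.1.** *We have $p(H(r))\to\pi$ as $r\to\infty$.*

**Proof.** By concavity, $|\nabla\phi(H(r))|$ is nonincreasing. Call its limit $\gamma_\infty\ge\gamma$. Then $\phi(H(r))/r\to\gamma_\infty^2$ and $\limsup|H(r)|/r\le\gamma_\infty$. On the other hand,
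$$\phi(h)\le\min_j\langle h,\delta_j\rangle+C\le\langle h,v\rangle+C\le\gamma|h|+C.$$
Hence $\gamma_\infty=\gamma$. The point of smallest norm is unique, so $\bar\delta(p(H(r)))\to v$.

By Lemma D.1, there are probability vectors $\pi^r\to\pi$ with $\bar\delta(\pi^r)=\bar\delta(p(H(r)))$. For every probability vector $p'$,
$$\mathcal I(p')=\mathrm{KL}(p'\,\|\,p(h))+\phi(h)-\langle h,\bar\delta(p')\rangle.$$
Thus $\mathcal I(p(H(r)))\le\mathcal I(\pi^r)$. Every limit point $p^*$ of $p(H(r))$ therefore satisfies $\bar\delta(p^*)=v$ and $\mathcal I(p^*)\le\mathcal I(\pi)$, so $p^*=\pi$. ∎

Now put
$$k(\tau)=(S/s)^\beta,\qquad h(\tau)=\frac{X_\tau-Z_\tau}{ks},\qquad y(\tau)=\phi(h(\tau)).$$
By (3),
$$R_j(\tau,X_\tau)=b_j(\tau)e^{-k\langle h,\delta_j\rangle}=e^{-ky}n_j,\qquad n_j:=b_j(\tau)\big(p_j(h)/b_j(0)\big)^k.\tag{5}$$
Let $n=\sum_jn_j$, so that $\tilde p_j=n_j/n$. Since $\max_jp_j\ge1/K$, we have $1/C\le n\le C$. The functions $b_j$ are $\frac13$-Hölder, and $|x^k-x|\le k-1\le C\tau$ for $x\in[0,1]$. Hence $|n_j-p_j(h)|\le C\tau^{1/3}$, uniformly in $h$.

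Subtracting the equations (2) for $X$ and $Z$ gives
$$\dot h=\dot\Lambda\,\bar\delta(\tilde p),\qquad\dot\Lambda:=\frac{c\eta}{ks^2(1+e^{ky}/n)},\qquad|\bar\delta(\tilde p)-\nabla\phi(h)|+|n-1|\le C\tau^{1/3},\tag{6}$$
where $\Lambda(0)=0$. We record three consequences.

First, $\dot y=\Gamma\dot\Lambda$ with $\Gamma=\langle\nabla\phi(h),\bar\delta(\tilde p)\rangle$. Here $|\Gamma|\le M^2$, and $\Gamma\ge\gamma^2/2$ on an interval $[0,\tau_0]$ with $\tau_0>0$ independent of $\eta$.

Second, $k\ge1$ implies $e^y/(1+e^{ky}/n)\le C$. So $\frac{\mathrm d}{\mathrm d\tau}e^y\le C\eta$, and
$$e^{y(\tau)}\le C(1+\eta\tau).\tag{7}$$

Third, concavity of $\phi$ and (6) give $\frac{\mathrm d}{\mathrm d\tau}|h-H(\Lambda)|^2\le C\tau^{1/3}\dot\Lambda\,|h-H(\Lambda)|$. Therefore
$$|h(\tau)-H(\Lambda(\tau))|\le C\int_0^\tau r^{1/3}\,\mathrm d\Lambda(r).\tag{8}$$

### A.2 The Case $\alpha<1$

Set $\tau_1=L^{-4}$ and $\tau_2=L^{-1/2}$, and take $\eta$ so large that $\tau_1<\tau_2<\tau_0$. Note that $\beta\tau/S\le k-1\le(1+C\tau)\beta\tau/S$.

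**Step 1: guidance is negligible after $\tau_2$.** By (7), $y\le L+C$. On $[0,\tau_1]$ we thus have $e^{ky}\le Ce^y$, and so $\frac{\mathrm d}{\mathrm d\tau}(y+e^y)\ge\eta/C$. Since $y$ is increasing on $[0,\tau_0]$,
$$L-4\log L-C\le y\le L+C\quad\text{on }[\tau_1,\tau_2].\tag{9}$$
For $\tau\ge\tau_2$, as long as $y\ge y(\tau_2)-1$, we have
$$|\dot y|/M^2\le\dot\Lambda\le C\eta e^{-y}e^{-(k-1)y}\le CL^4e^{-\sqrt L/C}\to0.$$
So for large $\eta$, the function $y$ never falls to $y(\tau_2)-1$. Consequently $\Lambda(U)-\Lambda(\tau_2)\to0$ and $y(U)-y(\tau_2)\to0$.

**Step 2: the class weights converge.** On $[0,\tau_2]$ we have $\mathrm d\Lambda\le2\gamma^{-2}\mathrm dy$. By (9) and Step 1, the right side of (8) is at most
$$C\big(\tau_1^{1/3}L+\tau_2^{1/3}\log L\big)+o(1)=o(1)$$
on all of $[0,U]$. Also, $\Lambda(\tau_1)\ge(y(\tau_1)-y(0))/M^2\to\infty$. Lemma A.1 now gives $p(h(\tau))\to\pi$ uniformly on $[\tau_1,U]$. By (6), $\Gamma\to\gamma^2$ uniformly on $[\tau_1,\tau_2]$.

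**Step 3: the constant.** Uniformly on $[\tau_1,\tau_2]$, Step 2, (6) and (9) give
$$\frac{\mathrm d}{\mathrm d\tau}e^y=(1+o(1))\frac{c\gamma^2\eta}{S^2}\exp\Big(-(1+o(1))\frac{\beta L\tau}{S}\Big).$$
We have $L\tau_1\to0$ and $L\tau_2\to\infty$, and (7) gives $e^{y(\tau_1)}=o(\eta/L)$. Integrating and using Step 1,
$$e^{y(U)}\sim e^{y(\tau_2)}\sim\frac{c\gamma^2\eta}{\beta SL}.$$
Insert this and $p(h(U))\to\pi$ into (5), with $k(U)=\kappa$. The sum $\sum_jR_j(U,X_U)$ tends to zero, so it is asymptotic to $1-\mathcal P(x_T,1)$. This proves part 1. ∎

### A.3 The Case $\alpha=1$

Here $c=k=1$. Define $\xi_j(\tau)=\eta e^{-\langle h(\tau),\delta_j\rangle}=\eta e^{-y}p_j(h)/b_j(0)$.

**Step 1: compactness.** By (6),
$$\frac{\mathrm d}{\mathrm d\tau}(y+e^y)=\frac{\eta\Gamma}{s^2}\cdot\frac{1+e^y}{1+e^y/n},\tag{10}$$
and the last ratio lies between $1$ and $n$. On $(0,\tau_0]$ this gives $1+e^y\ge(1+\eta\tau)/C$, and hence $\dot\Lambda\le C/\tau$.

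We can also write $\dot h=\eta s^{-2}F_\tau(h)$, where $F_\tau$ is the gradient of the concave function $h\mapsto-\log(1+\sum_jb_j(\tau)e^{-\langle h,\delta_j\rangle})$. Fix $\tau'\in(0,\tau_0]$. For $\tau\ge\tau'$ and large $\eta$, concavity gives
$$|h(\tau)-h(\tau')|\le\eta\int_{\tau'}^U|F_r(h(\tau'))|\,\mathrm dr\le C\eta e^{-y(\tau')}\le C/\tau'.$$
So $\xi$ is bounded on $[\tau',U]$, uniformly for large $\eta$. The same holds for $\dot\xi$, because
$$\dot\xi_j=-\xi_j\langle\dot h,\delta_j\rangle,\qquad\dot h=\frac{\sum_ib_i\xi_i\delta_i}{s^2(1+\eta^{-1}\sum_ib_i\xi_i)}.$$
By the Arzelà–Ascoli theorem, every sequence $\eta\to\infty$ has a subsequence along which $\xi$ converges locally uniformly on $(0,U]$. Each limit $\xi^*$ solves
$$\dot\xi_j^*=-s^{-2}\xi_j^*\sum_i\langle\delta_j,\delta_i\rangle\,b_i(\tau)\,\xi_i^*.\tag{11}$$

**Step 2: behavior at zero.** Fix $\tau\in(0,\tau_0]$. Then $y(\tau)\to\infty$, so $\Lambda(\tau)\to\infty$. Since $\dot\Lambda(r)\le C/r$, the right side of (8) is at most $C\tau^{1/3}$. Lemma A.1 gives
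$$p_j(h(\tau))=e^{O(\tau^{1/3})}(\pi_j+o(1)),\qquad\Gamma(\tau)=\gamma^2+O(\tau^{1/3})+o(1).$$
Integrate (10), using dominated convergence and $y/\eta\to0$. This yields
$$e^{y(\tau)}/\eta=\gamma^2S^{-2}\tau\,(1+O(\tau^{1/3}))+o(1).$$
Let $J=\{j:\pi_j>0\}$. For $j\notin J$, the function $\xi_j^*$ vanishes near zero, and hence everywhere by (11). For $j\in J$,
$$\lim_{\tau\downarrow0}\tau\,\xi_j^*(\tau)=\frac{S^2\pi_j}{\gamma^2b_j(0)},\tag{12}$$
and (11) shows that $\xi_j^*>0$ on $(0,U]$.

**Step 3: uniqueness of the limit.** The minimality of $v$ gives $\langle v,\delta_j\rangle\ge\gamma^2$ for all $j$. Averaging against $\pi$ shows that equality holds on $J$. Thus $-\log\xi_j=\langle h-Lv/\gamma^2,\delta_j\rangle$ for $j\in J$.

The linear map $\rho\mapsto(\langle\rho,\delta_j\rangle)_{j\in J}$ has closed range and is injective on $\mathrm{span}\{\delta_j:j\in J\}$. So on $J$ we can write $\xi_j^*=e^{-\langle\rho,\delta_j\rangle}$, for a unique path $\rho$ in this span. Equation (11) becomes
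$$\dot\rho=s^{-2}\sum_{j\in J}b_j(\tau)e^{-\langle\rho,\delta_j\rangle}\delta_j.$$
The right side is the gradient of a concave function of $\rho$. Hence the distance between the paths of two subsequential limits is nonincreasing. By (12), this distance tends to zero as $\tau\downarrow0$. The two limits therefore coincide, and (5) gives
$$\eta\,(1-\mathcal P(x_T,1))\to\Xi:=\sum_{j\in J}b_j(U)\,\xi_j^*(U)\in(0,\infty).$$

**Step 4: two classes.** For $K=2$, (11) and (12) give $1/\xi_2^*(U)=\gamma^2\int_0^Ub_2s^{-2}\mathrm d\tau$. This is the first equality in (4). By (2), $\mathrm d\big((Z-\mu_1)/s\big)=\mathrm dW/s$, so
$$-\mathrm d\log b_2=\frac{\gamma^2}{2s^2}\mathrm d\tau+\frac{\langle\delta_2,\mathrm dW\rangle}{s}.$$
In the reversed clock $r=\gamma^2(1-1/s)$, the process $\log(b_2(\tau)/b_2(U))$ is therefore a Brownian motion with drift $\frac12$ started at zero. This proves the equality in law. ∎

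## B Results at Finite Guidance Strength

### B.1 Proof of Proposition 4.2

The gain $G=\ell_\tau(X_\tau)-\ell_\tau(Z_\tau)=\langle X_\tau-Z_\tau,\delta_2\rangle/s$ satisfies $G(0)=G_0$ and
$$\dot G=\frac{\beta G}{s}+\frac{c\eta\gamma^2}{s^2(1+e^G/b_2)}.$$
Hence $s^\beta G$ is nondecreasing. In particular, $G\ge0$ and $G(U)\ge(S-\tau)^\beta G(\tau)$ for every $\tau$. Since $G\ge0$, we also have
$$\frac{\mathrm d}{\mathrm d\tau}e^G\ge\frac{c\eta\gamma^2}{s^2}\cdot\frac{b_2}{1+b_2}.$$
Integrating gives $G(U)\ge\mathcal U$, which is the claim. ∎

### B.2 Proof of Theorem 4.3

Here constants depend only on $\varepsilon$, $\alpha$ and $p_*$. Write $\ell[s]=\ell_\tau(X_\tau)$ for $s=S-\tau$. Assume $\eta\ge2$, and set $s_0=\min(\eta,S)$ and $\nu=\eta/s_0\ge1$. Then $\Psi=s_0^\beta\log(e\nu)$.

**Step 1: a scalar relation.** From (3), $|\Delta\ell|\le M^2/s^2$ and
$$\langle X-\mu_1,\nabla\ell\rangle=\ell-\sum_j\tilde p_j\log\tilde p_j+O(1)=\ell+O(1).$$
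Lemma D.2 therefore gives
$$\mathrm d(s^\beta\ell)=\Big[\frac{c\eta|\bar\delta(\tilde p)|^2s^{\beta-2}}{1+e^\ell}+O(s^{\beta-1})\Big]\mathrm d\tau+\alpha s^{\beta-1}\langle\bar\delta(\tilde p),\mathrm dW\rangle.$$
The martingale term vanishes if $\alpha=0$. Otherwise its quadratic variation is at most $\alpha^2M^2\int_1^\infty s^{-1-\alpha^2}\mathrm ds=M^2$.

Next we bound $\ell[s_0]$. By (2), $\frac{\mathrm d}{\mathrm d\tau}|X-Z|\le\frac cs(\eta M-|X-Z|)$ almost everywhere, so $|X-Z|\le\eta M$. Since $X=Z$ at $s=S$, we get $|X-Z|\le Ms_0$ at $s=s_0$ in both cases. Moreover,
$$Z_\tau-\mu_1=(s/S)^c(X_0-\mu_1)+\alpha s^c\int_0^\tau(S-r)^{-c}\,\mathrm dW_r.$$
Using $2c=1+\alpha^2$ and $\mathbb E|X_0-\mu_1|^2\le CS$, we obtain $\mathbb E|Z_\tau-\mu_1|^2\le Cs$. By (3), $\mathbb E\,\ell[s_0]^2\le C$.

The inequalities of Chebyshev and Doob now give a constant $C_0$ such that, with probability at least $1-\varepsilon$, we have $|\ell[s_0]|\le C_0$ and
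$$\big|s^\beta\ell[s]-s'^\beta\ell[s']-\mathcal G(s,s')\big|\le C_0s'^\beta\quad\text{for all }1\le s\le s'\le s_0,\tag{13}$$
where
$$\mathcal G(s,s')=c\eta\int_s^{s'}\frac{|\bar\delta(\tilde p)|^2r^{\beta-2}}{1+e^{\ell[r]}}\,\mathrm dr\ge0.$$
We work on this event.

**Step 2: upper bound.** Let $R_+=C_0+\log(e\nu)$. Let $s'$ be the smallest $s\in[1,s_0]$ with $s^\beta\ell[s]\le R_+s_0^\beta$. For $1\le r<s'$ we have $\ell[r]\ge\log\nu+(s_0/r)^\beta$. Hence
$$\mathcal G(1,s')\le M^2s_0\int_0^{s_0}r^{\beta-2}e^{-(s_0/r)^\beta}\mathrm dr\le Cs_0^\beta.$$
By (13), $\ell[1]\le(R_++C_0+C)s_0^\beta\le C\Psi$.

**Step 3: lower bound.** Let $R_-=2C_0+\frac12\log(e\nu)$. For $\zeta\in(0,\frac12]$, put $s_1=\max(1,\zeta s_0)\le s_0/2$. Suppose that $\ell<R_-$ on $[s_1,s_0]$. Then (13) gives
$$\tfrac1{16}\gamma^2\eta e^{-R_-}s_1^{\beta-1}\le\mathcal G(s_1,2s_1)\le\mathcal G(s_1,s_0)\le(R_-+2C_0)s_0^\beta.$$
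Since $1-\beta\ge\frac12$ and $R_-+2C_0\le C\nu^{1/4}$, this implies $\nu^{1/4}(s_0/s_1)^{1/2}\le C$. Hence $\eta/s_1=\nu s_0/s_1\le C^4$, with $C$ independent of $\zeta$. But $\eta/s_1\ge\min(\eta,1/\zeta)$. For a small constant $\zeta$ and all large $\eta$, this is a contradiction.

So $\ell[s']\ge R_-$ for some $s'\in[s_1,s_0]$. Then (13) gives $\ell[1]\ge(R_--C_0)s'^\beta\ge\frac12\zeta^\beta\Psi$. The theorem follows, because $\log\frac1{1-\mathcal P}=\log(1+e^{\ell[1]})$ and $\Psi\ge1$. ∎

## C Different Covariances: Proof of Theorem 5.1

### C.1 The Superlinear Regime

**Step 1: $Q$ is strictly increasing.** The path $x=\Phi_\tau u$ solves $\dot x=-cV_1^{-1}x$, and $\dot A=V_2^{-2}-V_1^{-2}$. Therefore
$$\dot Q=\mathcal B_\tau(x),\qquad\mathcal B_\tau(x):=|A_\tau x|^2+2\beta\langle V_1^{-1}x,A_\tau x\rangle.$$
The second term vanishes if $\alpha=1$. If the covariances commute, diagonalize them together. Then $u$ and $x$ are supported on coordinates where $D$ is positive, so the second term is nonnegative. In both cases $Q\ge Q(0)=\lambda|u|^2>0$. It follows that $A_\tau x\ne0$ and $\dot Q>0$ on $[0,U]$.

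**Step 2: the initial phase.** Let $H'=\nabla\ell_0(H)$ with $H(0)=X_0$, and put $F(r)=\ell_0(H(r))$. Since $H'(r)=e^{rA_0}\nabla\ell_0(X_0)$, as $r\to\infty$ we have
$$e^{-\lambda r}H\to u/\lambda,\qquad F'=|H'|^2\sim|u|^2e^{2\lambda r},\qquad H/\sqrt F\to\xi_0:=u\sqrt{2/Q(0)}.$$
The integral $\mathcal J(r)=\int_0^r(1+e^F)$ lies between $(e^{F(r)}-e^{F(0)})/\max_{[0,r]}F'$ and $r(1+e^{F(r)})$. So $\log\mathcal J(r)\sim F(r)$. Define $r_\eta$ by $F(r_\eta)=2L$. Then $r_\eta=O(\log L)$, and $|H|\le C\sqrt L$ on $[0,r_\eta]$.

Let $\dot\Lambda=c\eta/(1+e^{\ell_\tau(X_\tau)})$ with $\Lambda(0)=0$. Let $\tau_1=e^{-\sqrt L}$, and let $\tau_*$ be the smaller of $\tau_1$ and the time at which $\Lambda$ reaches $r_\eta$. We have
$$|\nabla\ell_\tau(x)-\nabla\ell_0(x')|\le C|x-x'|+C\tau(1+|x'|).$$
By (2), the error $\mathcal E(\tau)=|X_\tau-H(\Lambda(\tau))|$ therefore satisfies, on $[0,\tau_*]$,
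$$\mathcal E(\tau)\le CL\tau_1^{1/3}+C\int_0^\tau\mathcal E(r)\,(\mathrm d\Lambda(r)+\mathrm dr).$$
Gronwall's inequality gives $\mathcal E\le L^Ce^{-\sqrt L/3}$ for large $\eta$. Hence $\ell_\tau(X_\tau)=F(\Lambda(\tau))+o(1)$ uniformly on $[0,\tau_*]$, and so $\mathcal J(\Lambda(\tau_*))\sim c\eta\tau_*$. Since $\mathcal J(r_\eta)=\eta^{2+o(1)}$, we must have $\tau_*=\tau_1$ for large $\eta$. Thus $F(\Lambda(\tau_1))\sim\log(\eta\tau_1)\sim L$, and $X_{\tau_1}/\sqrt L\to\xi_0$.

**Step 3: the remaining time.** Put $\xi=(X-Z)/\sqrt L$ and $\tilde\Lambda=\Lambda-\Lambda(\tau_1)$. By (2),
$$\dot\xi=-cV_1^{-1}\xi+\dot\Lambda\big(A_\tau\xi+L^{-1/2}\nabla\ell_\tau(Z_\tau)\big).$$
Fix a small $\varepsilon>0$, and consider the times $\tau\ge\tau_1$ at which $\tilde\Lambda\le\varepsilon$. At these times $\xi$ is bounded, by Gronwall's inequality. Variation of constants then gives
$$|\xi(\tau)-\Phi_\tau\xi_0|\le C\varepsilon+o(1).\tag{14}$$
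Let $\psi=\frac12\langle\xi,A_\tau\xi\rangle$. Then $\psi(\tau_1)\to1$, and $\ell_\tau(X_\tau)=L(\psi+o(1))$ uniformly. By Step 1, (14) and compactness of $[0,U]$, there is $c_0>0$ such that, for small $\varepsilon$ and large $\eta$,
$$\dot\psi=\tfrac12\mathcal B_\tau(\xi)+\dot\Lambda\big(|A_\tau\xi|^2+o(1)\big)\ge c_0\dot\Lambda.$$
So $\psi\ge1+c_0\tilde\Lambda-o(1)$. Whenever $\tilde\Lambda\in[\varepsilon/2,\varepsilon]$, it follows that $\dot\Lambda\le\eta e^{-\ell}\le\eta^{-c_0\varepsilon/4}$. Hence, for large $\eta$, $\tilde\Lambda$ does not reach $\varepsilon$ by time $U$, and (14) holds at $U$. Letting $\varepsilon\downarrow0$ gives $\xi(U)\to\Phi_U\xi_0$. Therefore $\ell_U(X_U)/L\to Q(U)/Q(0)$, which proves part 1. ∎

### C.2 The Linear and Saturated Regimes

Now $\alpha=1$ and $A_\tau\preceq0$. Put $\theta=V_1^{-1}(X-\mu_1)$, $q=1/(1+e^{\ell_\tau(X_\tau)})$ and
$$G=\nabla\ell_\tau(X_\tau)=V_2^{-1}(D\theta+\delta).$$
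By (2), $\mathrm d\theta=V_1^{-1}(\eta qG\,\mathrm d\tau+\mathrm dW)$. Hence
$$\mathrm dG=(V_2^{-1}+\eta qA_\tau)G\,\mathrm d\tau+A_\tau\,\mathrm dW.\tag{15}$$
All moments are finite for fixed $\eta$, and Itô's formula gives
$$\frac{\mathrm d}{\mathrm d\tau}\mathbb E|G|^2\le C+C\,\mathbb E|G|^2+2\eta\,\mathbb E\big[q\langle G,A_\tau G\rangle\big].\tag{16}$$

**Proof of part 2.** Since $\delta\notin\mathrm{range}\,D$, we have $|G|\ge g_0$ for a constant $g_0>0$. By (16), $\mathbb E|G|^2\le C$. Let
$$N_\tau=\int_0^\tau\langle G,\mathrm dW\rangle+\frac12\int_0^\tau|G|^2\mathrm dr,\qquad N^*=\max_{\tau\le U}|N_\tau|.$$
Then $N^*$ and $\int_0^U|G|^2$ are bounded in probability, uniformly in $\eta$. Write $\ell_0=\ell_0(X_0)$ and $\ell_U=\ell_U(X_U)$. Lemma D.2 gives $\frac{\mathrm d}{\mathrm d\tau}(\ell-N)=\eta q|G|^2$. So $\ell\ge\ell_0-N^*$ at all times, and
$$e^{\ell_U}=e^{N_U}\Big(e^{\ell_0}+\eta\int_0^U(1-q)e^{-N}|G|^2\,\mathrm d\tau\Big).$$
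For $\eta\ge1$, this yields
$$\frac{g_0^2Ue^{-2N^*}}{1+e^{N^*-\ell_0}}\le\frac{e^{\ell_U}}{\eta}\le e^{N^*+\ell_0}+e^{2N^*}\int_0^U|G|^2\,\mathrm d\tau.$$
Part 2 follows from $1-\mathcal P(x_T,1)=1/(1+e^{\ell_U})$. ∎

**Proof of part 3.** If $D=0$, then $\delta=0$ and $\mathcal P$ is constant, so assume $D\ne0$. Since $\delta\in\mathrm{range}\,D$, the gradient $\nabla\ell_\tau$ always lies in $\mathrm{range}\,A_\tau$. The matrices $A_\tau$ have constant rank. So their nonzero eigenvalues stay away from zero, and their pseudoinverses $A_\tau^+$ are smooth in $\tau$. Thus $\ell_\tau^*=\max_x\ell_\tau(x)$ is finite and Lipschitz in $\tau$, and
$$\ell_\tau^*-\ell_\tau(X_\tau)=-\tfrac12\langle G,A_\tau^+G\rangle.\tag{17}$$
In particular, $q\ge1/C$. For large $\eta$, (16) then gives $\mathbb E|G_\tau|^2\le C/\eta$ on $[U/2,U]$. Let $q_*=1-\mathcal P^*$. By (17) and $|q-q_*|\le1$, we have $|q-q_*|\le C(U-\tau+|G|)$.

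Let $\Pi$ be the projection onto $\mathrm{range}\,A_U$, and put $\mathsf T_r=\Pi e^{\eta q_*A_Ur}$. Then $\|\mathsf T_r\|\le e^{-\eta r/C}$. Since $G_U=\Pi G_U$, variation of constants in (15) gives
$$G_U=\mathsf T_{U/2}G_{U/2}+\int_{U/2}^U\mathsf T_{U-\tau}\big[V_2^{-1}+\eta(qA_\tau-q_*A_U)\big]G\,\mathrm d\tau+\int_{U/2}^U\mathsf T_{U-\tau}A_\tau\,\mathrm dW.$$
The first term is exponentially small in $L^1$. The expected norm of the second is at most
$$C\int_0^\infty e^{-\eta r/C}\big[(1+\eta r)\eta^{-1/2}+1\big]\mathrm dr=O(1/\eta).$$
The third is a centered Gaussian vector, and $\eta$ times its covariance tends to
$$\int_0^\infty A_U^2e^{2q_*A_Ur}\,\mathrm dr=-\frac{A_U}{2q_*}.$$
Hence $\sqrt\eta\,G_U\xrightarrow{d}\mathcal N(0,-A_U/(2q_*))$. By (17),
$$\eta\big(\ell_U^*-\ell_U(X_U)\big)\xrightarrow{d}\chi^2_{\mathrm{rank}\,D}/(4q_*).$$
The logistic function has derivative $\mathcal P^*q_*$ at $\ell_U^*$, so the delta method proves part 3. ∎

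## D Useful Lemmas

**Lemma D.1** (Hoffman, 1952). *For every real matrix $\mathsf A$ there is a constant $C$ such that, for all vectors $x$ and $\mathsf b$,*
$$\mathrm{dist}\big(x,\{x':\mathsf Ax'\le\mathsf b\}\big)\le C\,|(\mathsf Ax-\mathsf b)_+|$$
*whenever this set is nonempty.*

In Lemma A.1 we apply this with $x=\pi$ to the system $p\ge0$, $\sum_jp_j=1$, $\bar\delta(p)=v'$, where $v'\in\mathrm{conv}\{\delta_j\}$. It gives a solution within distance $C|v'-v|$ of $\pi$.

**Lemma D.2.** *Along (2), the log-odds $\ell=\ell_\tau(X_\tau)$ satisfy*
$$\mathrm d\ell=\Big[\Big(\frac12+\frac{c\eta}{1+e^\ell}\Big)|\nabla\ell|^2+\beta\big(\langle V_1^{-1}(X-\mu_1),\nabla\ell\rangle-\Delta\ell\big)\Big]\mathrm d\tau+\alpha\langle\nabla\ell,\mathrm dW\rangle.$$

**Proof.** The numerator and the denominator in the definition of $\ell_\tau$ both solve $\partial_\tau p=-\frac12\Delta p$. So each satisfies $\partial_\tau\log p=-\frac12(\Delta\log p+|\nabla\log p|^2)$. Subtracting the two equations gives
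$$\partial_\tau\ell=-\tfrac12\Delta\ell+\langle V_1^{-1}(x-\mu_1),\nabla\ell\rangle+\tfrac12|\nabla\ell|^2.$$
Now apply Itô's formula to (2), and use $1-c=(1-\alpha^2)/2=\beta$. ∎
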